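# The Limits of Parameter-Transfer Learning in Semiparametric Additive and Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be learned about a linear coefficient of fixed dimension that is shared by $M$ semiparametric models, each with $n$ observations, its own nonparametric part and its own unknown covariate density, bounded above and below. The nonparametric parts are sums of Hölder functions of $d$ out of $q$ covariates, so $d=1$ is the additive model. The conditional mean of the linear covariates either has the same structure or is only bounded. For every smoothness level and every $M$ polynomial in $n$, we obtain the minimax error up to a factor $n^{o(1)}$. The pooled rate $(nM)^{-1/2}$ holds up to an explicit threshold. The error then stays on a plateau until the number of data sets is $n^{q/d-1}$ times that threshold, and afterwards it decreases at a rate that depends on $q$. Hence the dimensionality reduction principle fails for parameter transfer. The plateau disappears when the covariate densities are known. The optimal rates are attained with one round of summary statistics.

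**Keywords:** additive model, heterogeneous data, minimax rate, parameter transfer, summary statistics

## 1. Introduction

Data on one scientific question are often held by many owners, each with a modest sample. Transfer learning uses such source samples to improve a target analysis. In regression it is natural to suppose that the effects of a few covariates are common to all owners, while the remaining covariates act differently from place to place. Hu and Zhang (2023) formalize this with additive partially linear models. Their method averages local estimates of the linear coefficients, exchanges only summary statistics and lets the number of sources diverge. When the target model is correct, they prove that the weights concentrate on the informative sources.

This leaves open how much the informative sources are worth. Every source adds observations, but it also adds an unknown function that must be removed using that source alone. Sampling errors average out across sources, whereas errors from this removal need not. The problem is an infinite-dimensional version of that of Neyman and Scott (1948). For estimating a regression function, an additive model behaves like a model with one covariate, and a model with interactions of order $d$ behaves like one with $d$ covariates (Stone, 1985, 1994). One would expect the same for parameter transfer. We show that this is false.

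Several lines of work are related. Li et al. (2022) and Chakraborty and Maity (2026) study parametric transfer from sources that may differ from the target. Zhao et al. (2016) and Wang et al. (2019) treat partially linear models whose nonparametric part is common to all subpopulations, and give sufficient conditions on the number of subpopulations. For homogeneous additive models, the latter obtain the pooled rate for the coefficient when $M\ll n$. Chen and Mukherjee (2026) obtain pooled rates with heterogeneous nuisance functions under conditions on how well these are estimated. For one sample, Donald and Newey (1994) and Cattaneo et al. (2018) show that the bias of series least squares is a product of two approximation errors. Robins et al. (2008, 2009) develop the minimax theory of such functionals when the covariate density is known or sufficiently smooth.

The closest work is Aronow and Lopatto (2026), who find the minimax exponent for a constant error variance from one sample, with an unstructured regression function and a rough unknown density. We use several devices from their paper: corrected differences of close observations, truncated cardinal polynomials, a reweighting of the prior that cancels a normalizing constant, and a decomposition of the sample into clusters. Their priors are built on small cubes of the covariate space. That construction is not available here, because changing one additive component on an interval changes the regression function on a whole slab, and every slab crosses the slabs of the other components.

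Our contributions are the following.

- We find the minimax exponent for the shared coefficient when $M$ is polynomial in $n$ and the components have a common dimension and smoothness. It has three regimes. In the middle one, additional sources bring no polynomial gain, although each has exactly the target's coefficient.
- We give a lower-bound method for models that cannot be localized. Small perturbations of the covariate density let a nuisance function, fixed before sampling, imitate one chosen after the covariates are seen.
- We attain the rates from summary statistics, and show that knowledge of the covariate densities removes the plateau.

Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 some remarks. All proofs are in the Appendix. The article contains no numerical study.

## 2. Parameter-Transfer Approach

### 2.1 Model Framework

There are $M$ independent data sets, indexed by $m=0,\ldots,M-1$, and $m=0$ is the target. Each consists of $n$ i.i.d. triples $(y,x,z)\in\mathbb R\times\mathbb R^p\times[0,1]^q$. In data set $m$,

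$$
y=x^T\beta+g^{(m)}(z)+\varepsilon,\qquad x=\pi^{(m)}(z)+v, \tag{1}
$$

where $E(\varepsilon\mid x,z)=0$ and $E(v\mid z)=0$. Only $\beta$ is shared. Every source is informative and is known to be so, which is the most favourable case for transfer.

Let $\mathcal S$ be a known family of $d$-element subsets of $\{1,\ldots,q\}$ whose union is $\{1,\ldots,q\}$. The subsets may overlap. Fix $C_0\ge3$. For $\sigma>0$, let

$$
\mathcal H(\sigma)=\Big\{\sum_{S\in\mathcal S}h_S(z_S):\ \|h_S\|_{C^\sigma}\le C_0\Big\}.
$$

The Hölder norm controls the derivatives up to order $\lceil\sigma\rceil-1$ and the Hölder seminorm, with exponent $\sigma-\lceil\sigma\rceil+1$, of the highest ones. Let $\mathcal H(0)$ consist of all measurable functions bounded by $C_0$, and let $\|\cdot\|_{C^0}$ be the supremum norm. The case $d=1$ is the additive model, and $d=q$ is the unstructured model.

The functions $g^{(m)}$ have smoothness $\kappa>0$, and the $\pi^{(m)}$ have smoothness $t\ge0$. Put

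$$
r=\kappa+t,\qquad s=(\kappa\wedge1)+(t\wedge1),\qquad M_1=n^{2r/d-1},\qquad M_2=n^{(2r+q)/d-2},
$$

$$
\eta_0=\min\{1,(M_2/M)^{1/(2s+q)}\},\qquad \rho=(nM)^{-1/2}+n^{-r/d}\eta_0^{\,s}. \tag{2}
$$

### 2.2 Estimation Procedure

Let $V_L$ be the space of sums $\sum_{S\in\mathcal S}h_S(z_S)$ in which each $h_S$ is a polynomial of degree at most $\lceil\kappa\vee t\rceil$ in each variable on each cell of the grid of mesh $1/L$. Its dimension is of order $L^d$. Write $X_m$ and $Y_m$ for the matrix of linear covariates and the response vector of data set $m$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

**Algorithm 1**

*Step 1.* Each data set builds an $n\times n$ matrix $Q_m$ from its values of $z$.

(a) If $M\le M_2$, take the largest $L$ with $\dim V_L\le n/2$. Let $Q_m$ be the residual projection of least squares on $V_L$.

(b) If $M>M_2$, take $L=\lfloor(n/\log^2n)^{1/d}\rfloor$ and $\eta=1/\lceil\eta_0^{-1}\log^3n\rceil$. Split the sample into halves $I_1,I_2$. Set $Q_m=0$ unless both halves satisfy

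$$
\frac{\|h\|_2^2}{2C_0}\le\frac1{|I|}\sum_{i\in I}h(z_i)^2\le2C_0\|h\|_2^2\quad\text{for all }h\in V_L. \tag{3}
$$

Partition $[0,1]^q$ into cubes of side $\eta/L$, and call $\{i,j\}\subset I_2$ a pair if these are the only two points of $I_2$ in some cube. For $w\in\mathbb R^n$, let $\widehat w\in V_L$ be its least squares fit on $I_1$. Define the symmetric matrix $Q_m$ by

$$
w^TQ_mw=\sum_{\text{pairs }\{i,j\}}\{w_i-\widehat w(z_i)-w_j+\widehat w(z_j)\}^2 .
$$

*Step 2.* Each data set reports $X_m^TQ_mX_m$ and $X_m^TQ_mY_m$.

*Step 3.* Let $\widehat\beta$ be the projection of $(\sum_mX_m^TQ_mX_m)^{-1}\sum_mX_m^TQ_mY_m$ onto the unit ball, or $0$ if the matrix is singular.

**Remark 1** Step 1(a) leads to a matrix-weighted average of local series estimators, with as many terms as in Cattaneo et al. (2018). Step 1(b) adapts the corrected differences of Aronow and Lopatto (2026), who credit a similar independent construction to E. Dobriban. Here the correction comes from a global fit, since for $d<q$ a close pair typically has no other observation near it in all coordinates.

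## 3. Theoretical Properties

The quantities $p,q,d,\mathcal S,\kappa,t,C_0$ are fixed and known. We use the following conditions for every $m$.

**Condition 1** *$\|\beta\|\le1$, $g^{(m)}\in\mathcal H(\kappa)$, and each coordinate of $\pi^{(m)}$ belongs to $\mathcal H(t)$.*

**Condition 2** *The vector $z$ has a density $f^{(m)}$ with $C_0^{-1}\le f^{(m)}\le C_0$.*

**Condition 3** *$E(\varepsilon^2\mid x,z)\le C_0$, $E(vv^T\mid z)\succeq C_0^{-1}I$, and $E(v_j^4\mid z)\le C_0$ for $j\le p$.*

**Condition 4** *$1\le M\le n^A$, where $A$ is an arbitrary fixed number.*

With $t=0$, Condition 1 places no structure on the dependence of $x$ on $z$. For $d=1$ and $t=\kappa$, Conditions 1 and 2 are of the kind used by Wang et al. (2019). Condition 3 allows heteroscedasticity. Define the minimax error

$$
\mathcal R(n,M)=\inf_{\widetilde\beta}\ \sup\ E\|\widetilde\beta-\beta\|,
$$

where the supremum is over all laws satisfying Conditions 1–3 and the infimum is over all estimators with access to the complete data. Constants below may depend on the fixed quantities and on $A$, but not on $n$ or $M$.

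### 3.1 Optimal Rates under Unknown Covariate Densities

**Theorem 1** *Under Conditions 1–4 and for large $n$, Algorithm 1 satisfies $E\|\widehat\beta-\beta\|\le C\rho$ if $M\le M_2$, and $E\|\widehat\beta-\beta\|\le C(\log n)^C\rho$ if $M>M_2$.*

The main result is that no method can improve on this by a power of $n$.

**Theorem 2** *For every $\gamma>0$ there is $c>0$ such that, for large $n$ and all $M$ satisfying Condition 4,*

$$
\mathcal R(n,M)\ge\max\big\{c\,(nM)^{-1/2},\ n^{-\gamma}\,n^{-r/d}\eta_0^{\,s}\big\}.
$$

*The bound holds in the submodel where $(\varepsilon,v)$ is standard normal and independent of $z$, and $\|f^{(m)}-1\|_\infty\le n^{-c}$ for all $m$.*

Comparing the two terms of $\rho$ gives the three regimes.

**Corollary 3** *Uniformly under Condition 4,*

$$
\mathcal R(n,M)=n^{o(1)}\times
\begin{cases}
(nM)^{-1/2}, & M\le M_1,\\[2pt]
n^{-r/d}, & M_1\le M\le M_2,\\[2pt]
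n^{-r/d}(M_2/M)^{s/(2s+q)}, & M\ge M_2 .
\end{cases}
$$

*In the first regime, the factor $n^{o(1)}$ is bounded above and below by positive constants.*

Since $M_2/M_1=n^{q/d-1}$, the plateau has positive length exactly when $d<q$. A regime is empty if its upper threshold is below one. We give three examples.

- Take an additive model with $q=3$, $\kappa=2$ and $t=0$. The pooled rate holds up to $M=n^3$. The error is $n^{-2+o(1)}$ from there to $M=n^5$, and $n^{-1+o(1)}M^{-1/5}$ afterwards.
- Take Lipschitz pairwise interactions among ten covariates, with $t=0$. Then $M_1=1$ and $M_2=n^4$. The target alone gives error of order $n^{-1/2}$, and $n^4$ data sets with exactly the same coefficient still give $n^{-1/2+o(1)}$.
- Take $M=1$, $d=q>4\kappa$ and $t=\kappa>1$. The exponent is $2(\kappa+1)/(d+4)$, the same as Aronow and Lopatto (2026) find for the variance.

The range considered by Hu and Zhang (2023), with $d=1$, $\kappa>1.5$ and $M\le n$, lies in the first regime. Theorem 2 covers every way of choosing averaging weights, and it remains a lower bound when the informative sources are unknown.

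A heuristic explains the plateau. At a resolution somewhat coarser than $n^{-1/d}$, a data set has about $n$ linear contrasts that remove the nuisance function. At a slightly finer resolution, the graph joining observations that share a cell of some component breaks into small pieces. Almost all observations can then be fitted one after another, and only about $n^{2-q/d}$ contrasts survive on average. It takes $n^{q/d-1}$ times as many data sets to make up this loss. The heuristic treats the nuisance function as if it could be chosen after seeing the covariates. Removing that assumption is the difficulty in Theorem 2, and the next result shows that it cannot be removed for known densities.

### 3.2 Rates under Known Covariate Densities

**Proposition 4** *Suppose that Conditions 1–3 hold, $n\ge2$, and the $f^{(m)}$ are known. Then some estimator satisfies*

$$
E\|\widetilde\beta-\beta\|\le C\big\{(nM)^{-1/2}+(n^2M)^{-r/(2r+d)}\big\}.
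$$

This is a direct application of the second-order estimators of Robins et al. (2008). The rate has no plateau and does not involve $q$. Thus the failure of dimensionality reduction in Corollary 3 is caused by ignorance of the covariate densities.

## 4. Concluding Remarks

We have determined the minimax exponent for a coefficient shared by polynomially many additive or interaction models. Heterogeneity of the nonparametric parts costs nothing in rate up to $M_1$ data sets. Between $M_1$ and $M_2$, further sources bring no polynomial gain, while knowledge of their covariate distributions does.

The results concern the transferred parameter, and hence predictions of the effect of changing $x$. Predicting the target response also requires $g^{(0)}$, which is not shared. Several questions remain open: the exact subpolynomial factor, components with unequal dimensions or smoothness, unequal sample sizes, growing $p$, and adaptation to unknown smoothness.

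## Appendix A. Technical Details

We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and $a\asymp b$ for equality up to constant factors. Except in Section A.4, $n$ is large.

### A.1 Proof of Theorem 1

We identify a function of $z$ with its vector of sample values.

**Lemma 5** *Let $Q_m\succeq0$ depend only on the values of $z$ in data set $m$, with $\|Q_m\|\le C$. Suppose that for some $\nu>0$ and $a,b\le1$,*

$$
E\operatorname{tr}Q_m\le C\nu,\qquad \Pr\Big(\sum_m\operatorname{tr}Q_m<cM\nu\Big)\le\frac C{M\nu},
$$

$$
E\,g^{(m)T}Q_mg^{(m)}\le C\nu a^2,\qquad E\,\pi_j^{(m)T}Q_m\pi_j^{(m)}\le C\nu b^2\quad(j\le p).
$$

*Then $E\|\widehat\beta-\beta\|\le C\{(M\nu)^{-1/2}+ab\}$.*

**Proof** Stack the data sets, let $Q$ be block diagonal, and write $X=\Pi+V$. Then

$$
X^TQX\succeq V^TQV+\Pi^TQV+V^TQ\Pi .
$$

Given the $z$'s, the right side has mean at least $C_0^{-1}(\operatorname{tr}Q)I$. The expected conditional variance of each entry is at most $CE(\operatorname{tr}Q^2+\|Q\Pi\|_F^2)\le CM\nu$. By Chebyshev's inequality, $X^TQX\succeq cM\nu I$ except with probability $C/(M\nu)$.

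Next,

$$
X^TQ(Y-X\beta)=\Pi^TQg+V^TQg+X^TQ\varepsilon .
$$

The first term has expected norm at most $CM\nu ab$ by the Cauchy–Schwarz inequality. The other two have second moments at most $CE\|Qg\|^2\le CM\nu$ and $CE\|QX\|_F^2\le CM\nu$. Projection onto the unit ball does not increase the error and keeps it below $2$. Since $\min\{1,(M\nu)^{-1}\}\le(M\nu)^{-1/2}$, the claim follows. ■

For $h\in\mathcal H(\sigma)$ with $\sigma\in\{\kappa,t\}$, let $h_0\in V_L$ be the sum of the cellwise Taylor polynomials of its components, with $h_0=0$ if $\sigma=0$. Put $e=h-h_0$. Then $\|e\|_\infty\le CL^{-\sigma}$. On a cube of side $\eta/L$ inside a grid cell, the oscillation of $e$ is at most $CL^{-\sigma}\eta^{\sigma\wedge1}$.

*Case (a).* Here $\operatorname{tr}Q_m\ge n/2$ and $h^TQ_mh\le n\|e\|_\infty^2$. Apply Lemma 5 with $\nu=n$, $a=L^{-\kappa}$, $b=L^{-t}$ and $L\asymp n^{1/d}$.

*Case (b).* Take an orthonormal basis of the univariate piecewise polynomials that contains the constant function. Its sum of squares does not depend on the basis, so it is at most $CL$. The tensor products whose nonconstant factors lie within some $S\in\mathcal S$ form an orthonormal basis of $V_L$, with sum of squares at most $CL^d$.

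We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$, whose mean has spectrum in $[\lambda_-,\lambda_+]$. Its spectrum lies in $[\lambda_-/2,2\lambda_+]$ with probability at least $1-2De^{-\lambda_-/(8B)}$. Hence (3) fails with probability at most $Cne^{-c\log^2n}$, which is smaller than every power of $1/n$.

The pairs are disjoint, so (3) gives

$$
w^TQ_mw\le4\sum_{i\in I_2}\{w_i^2+\widehat w(z_i)^2\}\le C\|w\|^2 .
$$

If $N_m$ is the number of pairs, then $2N_m\le\operatorname{tr}Q_m\le CN_m$ when (3) holds for both halves.

Put $\omega=(\eta/L)^q$ and $\nu=n^2\omega$. Since $n\omega\le1$, we have $EN_m\asymp\nu$. Resampling one point changes $N_m$ by at most $2$, and only if its old or new cube contains another point. The Efron–Stein inequality therefore gives $\operatorname{var}N_m\le C\nu$. The trace conditions of Lemma 5 follow from Chebyshev's inequality and Condition 4.

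The fit reproduces $h_0$, so $h^TQ_mh=e^TQ_me$. If $I_1$ satisfies (3), then $\|\widehat e\|_2\le CL^{-\sigma}$. Given the observations in $I_1$,

$$
E\sum_{\text{pairs}}\{\widehat e(z_i)-\widehat e(z_j)\}^2
\le Cn^2\sum_{\text{cubes }B}\iint_{B\times B}\{\widehat e(z)-\widehat e(z')\}^2\,dz\,dz'
\le C\nu\eta^2\|\widehat e\|_2^2 .
$$

The last step uses Poincaré's inequality on each small cube and the polynomial inequality $\int|\nabla\widehat e|^2\le CL^2\int\widehat e^{\,2}$ on each grid cell. With the oscillation bound for $e$, this gives $Eh^TQ_mh\le C\nu L^{-2\sigma}\eta^{2(\sigma\wedge1)}$.

Lemma 5 now bounds the error by $C\{(M\nu)^{-1/2}+L^{-r}\eta^s\}$. Because $Mn^{2-q/d}\eta_0^q=n^{2r/d}\eta_0^{-2s}$, both terms are $\lesssim n^{-r/d}\eta_0^s$. ■

### A.2 Lemmas for the Lower Bound

We first construct a kernel that depends on the covariates and equals the identity matrix at nearly all sample points (Lemmas 7 and 8). We then realize its terms through posterior means (Lemma 9).

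Fix $\gamma\in(0,1)$ and an integer $k>(A+2)/\gamma$. Constants may now depend on both. Put $K=n^{(1+\gamma)/d}$, and choose an integer $N\ge0$ such that $\eta=2^{-N}$ lies in $(\eta_0/2,\eta_0]$. Then $N=O(\log n)$. We work in one data set and write $u_i=Kz_i$.

A *link* is a smooth real function $\psi$ on $\mathbb R^d$, supported in the unit ball, together with a set $S\in\mathcal S$. For $u\in\mathbb R^q$ we write $\psi(u)$ for $\psi(u_S)$. With $\psi(w)=\int\widehat\psi(\omega)e^{\mathrm i\omega\cdot w}d\omega$, put

$$
\|\psi\|_\sigma=\int|\widehat\psi(\omega)|(1+|\omega|)^\sigma d\omega .
$$

The norm $\|\psi\|_0$ dominates $|\psi|$ and is invariant under dilation. The next lemma is a local version of random Fourier features (Rahimi and Recht, 2007).

**Lemma 6** *There are constants $C$ and $R\ge1$ with the following property. For each nonzero link $\psi$ and each $\sigma\in\{0,t,\kappa\}$, there are random functions $\xi,\xi'$ of $u_S$ such that:*

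1. *$E\,\xi(u)\xi'(u')=\psi(u-u')/(2\|\psi\|_\sigma)$;*
2. *$\|\xi\|_{C^\sigma}+\|\xi'\|_\infty\le C$;*
3. *$(\xi,\xi')$ has the same law as $(-\xi,-\xi')$;*
4. *they are functions of independent variables indexed by $c\in\mathbb Z^d$, and their values at $u$ involve only those with $|c-u_S|\le R/2$.*

**Proof** Let $\theta_c$ be a smooth partition of unity by integer translates of a compactly supported function. Let $\theta'_c$ be translates of a smooth compactly supported function, equal to one within distance one of the support of $\theta_c$. Draw independent frequencies $\omega_c$ with density $|\widehat\psi(\omega)|(1+|\omega|)^\sigma/\|\psi\|_\sigma$ and independent uniform phases $\phi_c$. Set

$$
\xi(w)=\sum_c\frac{\theta_c(w)\cos\{\omega_c\cdot w+\phi_c+\arg\widehat\psi(\omega_c)\}}{(1+|\omega_c|)^{\sigma}},\qquad
\xi'(w)=\sum_c\theta'_c(w)\cos(\omega_c\cdot w+\phi_c).
$$

Averaging over the phases and then the frequencies gives property 1. Properties 2 and 4 follow from the bounded size and overlap of the supports. Adding $\pi$ to every phase gives property 3. ■

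Call $i$ and $j$ *$a$-adjacent* if $|(u_i-u_j)_S|\le a$ for some $S\in\mathcal S$. The connected components under $R$-adjacency are *clusters*. The configuration is *sparse* if every cluster has at most $k$ points.

A *core* is a nonempty set of indices in which each member $i$ has, for every $S$, another member $j$ with $|(u_i-u_j)_S|\le1$. An index $i$ is *exceptional* if it belongs to a core and

$$
\prod_{j\ne i}\min\{1,|(u_j-u_i)_S|\}\le2^k\eta\quad\text{for every }S\in\mathcal S. \tag{4}
$$

A *diagram* $D$ is a connected loopless multigraph on $\{1,\ldots,h\}$ with a link $\psi_e$ on each edge. It has two further links $\psi_0,\psi_1$, attached to vertices $a_0,a_1$ that may coincide. Its value and cost are

$$
D(u,u')=\sum_{i_1,\ldots,i_h\text{ distinct}}\psi_0(u-u_{i_{a_0}})\,\psi_1(u'-u_{i_{a_1}})\prod_{e=(a,b)}\psi_e(u_{i_a}-u_{i_b}),
$$

$$
\|D\|=\|\psi_0\|_t\,\|\psi_1\|_\kappa\prod_e\|\psi_e\|_0 .
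$$

**Lemma 7** *There is a nonrandom family $\mathcal D$ of diagrams, each with at most $k$ vertices and $C$ links, such that $|\mathcal D|\lesssim1$ and $\sum_D\|D\|\lesssim\eta^{-s}$. On every sparse configuration,*

$$
\sum_{D\in\mathcal D}D(u_j,u_i)=\alpha_i^2\,1\{i=j\},
$$

*where $0\le\alpha_i\le1$, and $\alpha_i=1$ unless $i$ is exceptional.*

**Proof** *Expressions.* Fix $\sigma\in\{t,\kappa\}$. A scalar expression rooted at $i$ is a linear combination of terms. Each term is a sum, over all values of some indices $j_1,\ldots,j_h$, of a product of links evaluated at differences of $u_i,u_{j_1},\ldots,u_{j_h}$. The links must join these indices into a connected graph. Constants are allowed.

A function expression has one more factor in each term, of the form $\psi(u-u_j)$, where $j$ is one of its indices and $u$ is a free argument. The cost of a term is its absolute coefficient times the norms of its links, with $\|\cdot\|_\sigma$ for the extra factor and $\|\cdot\|_0$ for the others. Costs of terms add. The formula of an expression does not depend on the root or the configuration.

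A product of expressions with the same root is an expression, provided at most one factor is a function expression. Under the same proviso, so is

$$
\sum_{j_1,\ldots,j_h\ne i,\text{ distinct}}\ \prod_{b=1}^h\psi_b(u_{j_b}-u_i)E^{(b)}_{j_b},\qquad h\le k, \tag{5}
$$

where $E_j^{(b)}$ is rooted at $j$. This follows by inclusion–exclusion over coincidences of indices. Since $|\psi(0)|\le\|\psi\|_0$, costs multiply up to a constant. On a sparse configuration, fewer than $k$ factors of a product $\prod_{j\ne i}\{1-\psi(u_j-u_i)E_j\}$ differ from one. Such products can therefore be expanded into sums of the form (5). All identities below refer to sparse configurations.

Call $(\alpha,\ell)$ *cardinal* if $\alpha_i\in[0,1]$ is a scalar expression, $\ell_i$ is a function expression, and $\ell_i(u_j)=\alpha_i1\{i=j\}$. Two cardinal pairs merge into the cardinal pair

$$
\big(\alpha_i+(1-\alpha_i)\alpha_i',\ \ \ell_i+(1-\alpha_i)\ell_i'\big),
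$$

and the defects $1-\alpha_i$ multiply under merging. Let $\chi$ be a smooth radial nonincreasing function on $\mathbb R^d$, equal to one for $|w|\le1/2$ and to zero for $|w|\ge1$. For given $i$ and $S$, abbreviate $w=(u-u_i)_S$ and $w_j=(u_j-u_i)_S$.

*Points outside cores.* We write the usual peeling of a hypergraph (see Molloy, 2005) in terms of expressions. Given a cardinal pair $(\alpha,\ell)$ and a set $S$, put $c_j=1-\chi(w_j)(1-\alpha_j)$ and

$$
\alpha_i^S=\prod_{j\ne i}c_j,\qquad
\ell_i^S(u)=\alpha_i^S\chi(2w)-\sum_{j\ne i}\chi(2w_j)\,\ell_j(u)\prod_{j'\ne i,j}c_{j'} .
$$

Whenever $\chi(2w_j)\ne0$ we have $c_j=\alpha_j$, so this pair is cardinal. One round replaces $(\alpha,\ell)$ by the merger of these pairs over all $S$. Start from $(0,0)$ and perform $k$ rounds. The costs and the numbers of terms and links remain bounded.

Let $\mathcal C_b$ be the set of indices with $\alpha_i<1$ after $b$ rounds. Then $i\in\mathcal C_{b+1}$ if and only if, for every $S$, some $j\in\mathcal C_b\setminus\{i\}$ has $\chi(w_j)>0$. This rule is monotone and $\mathcal C_0$ contains all indices, so the sets decrease. The rule acts separately on each cluster, so $\mathcal C_{k+1}=\mathcal C_k$. Thus $\mathcal C_k$ is empty or a core.

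*Points violating (4).* Put $\chi_0=1-\chi$ and $\chi_a(w)=\chi(2^{a-1}w)-\chi(2^aw)$ for $a\ge1$. These functions are nonnegative and sum to one away from the origin. If $\chi_a(w)\neq0$, then $|w|\ge2^{-a-1}$, and also $|w|\le2^{1-a}$ when $a\ge1$.

For a vector $\mathbf a=(a_j)_{j\ne i}$ of nonnegative integers, let $\chi_{\mathbf a}=\prod_{j\ne i}\chi_{a_j}(w_j)$ and

$$
P_{\mathbf a}(u)=
\begin{cases}
\chi(2w)\displaystyle\prod_{j:\,a_j\ge1}\Big(1-\frac{w\cdot w_j}{|w_j|^2}\Big), & \sigma\ge1,\\[6pt]
\chi(2^{N+1}w), & \sigma<1 .
\end{cases}
$$

If $|\mathbf a|=\sum_ja_j\le N$ and $\chi_{\mathbf a}\ne0$, then $P_{\mathbf a}(u_j)=1\{i=j\}$. Hence

$$
\Big(\sum_{|\mathbf a|\le N}\chi_{\mathbf a},\ \ \sum_{|\mathbf a|\le N}\chi_{\mathbf a}P_{\mathbf a}\Big) \tag{6}
$$

has the values required of a cardinal pair.

Fewer than $k$ entries of a contributing $\mathbf a$ are positive. Summing over their positions and expanding the factors $1-\chi$ writes (6) as $O\{(N+1)^k\}$ expressions built from (5). For $a\ge1$, the link $\chi_a$ has $\|\cdot\|_0$ norm at most $C$, and each coordinate of $\chi_a(w)w/|w|^2$ has norm at most $C2^a$. The product of $\chi(2w)$ with a monomial of degree below $k$ has bounded $\|\cdot\|_\sigma$ norm, and $\|\chi(2^{N+1}\cdot)\|_\sigma\le C\eta^{-\sigma}$. The two entries of (6) therefore have costs $\lesssim1$ and $\lesssim\eta^{-(\sigma\wedge1)}$.

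If the first entry is below one, then either some $w_j=0$, or $\chi_{\mathbf a}\ne0$ for some $|\mathbf a|>N$. In both cases the inequality in (4) holds for this $S$.

*Conclusion.* Merge the peeling pair with the pairs (6) for all $S$, and call the result $(\alpha,\ell^\sigma)$. The weights $\alpha_i$ do not depend on $\sigma$ and equal one unless $i$ is exceptional. The kernel $\sum_i\ell_i^t(u)\ell_i^\kappa(u')$ has the stated values, and its cost is $\lesssim\eta^{-s}$.

Split each of its sums according to which indices coincide. Absorb coefficients and loop factors $\psi(0)$ into $\psi_0$, and discard terms with a zero link. This produces diagrams. Those with more than $k$ vertices vanish on sparse configurations and are also discarded. ■

**Lemma 8** *Let the $z_i$ be i.i.d. with density at most $2$. The configuration is sparse with probability at least $1-Cn^{1-\gamma k}$, and*

$$
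E\big[\#\{\text{exceptional indices}\}\,1\{\text{sparse}\}\big]\lesssim n^2K^{-q}\eta^q .
$$

**Proof** A configuration that is not sparse contains an $R$-adjacency tree on $k+1$ points. The expected number of such trees is at most $Cn^{k+1}K^{-dk}=Cn^{1-\gamma k}$.

Now let $i$ be exceptional in a sparse configuration, and let $T$ be its component under $1$-adjacency. Its size $h$ lies between $2$ and $k$, and it contains a connected core $T_0$. Let $j^*$ be a leaf of a spanning tree of $T_0$. List $T_0\setminus\{j^*\}$, then $j^*$, then the rest of $T$, in such a way that every point after the first is $1$-adjacent to an earlier one.

Each point after the first is within distance one of an earlier point in $d$ coordinates. Because $T_0$ is a core and $\mathcal S$ covers all coordinates, each of the $q$ coordinates of $j^*$ is within distance one of that of an earlier point. The integer parts of the coordinates of the points in $T$ therefore have at most $CK^{q+(h-2)(q-d)}$ possible values.

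By (4), each coordinate $l\le q$ also satisfies

$$
\prod_{j\in T\setminus\{i\}}\min\{1,|u_{jl}-u_{il}|\}\le2^k\eta. \tag{7}
$$

Fix the integer parts and $u_i$, and let the other fractional parts be independent and uniform. With $\zeta=1-1/\log n$, the moment of order $-\zeta$ of each factor in (7) is at most $1+2\log n$. By Markov's inequality, (7) has probability $\lesssim\eta^\zeta\le C\eta$, and these events are independent over $l$.

The joint density of $h$ rescaled points is at most $2^hK^{-qh}$. A union bound over $T$ and $i$ gives

$$
\sum_{h=2}^kn^hK^{-q-d(h-2)}\eta^q\le k\,n^2K^{-q}\eta^q
$$

up to a logarithmic factor, since $n\le K^d$. ■

We next attach a random object, called a *block*, to each diagram $D$. For each link take an independent pair from Lemma 6, with $\sigma=t$ for $\psi_0$, $\sigma=\kappa$ for $\psi_1$, and $\sigma=0$ otherwise. For an edge $e=(a,b)$, assign $\xi_e$ to $a$ and $\xi'_e$ to $b$. Assign $\xi_0'$ to $a_0$ and $\xi_1'$ to $a_1$. The functions $\xi_0,\xi_1$ remain unassigned. Let $F_a$ be the product of the functions assigned to vertex $a$. With $b_n=K^{-t}/\log n$ and scalar $x$, define

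$$
W_\tau(x,u)=\Big\{1+\tau\sum_{a=1}^hF_a(u)\Big\}\exp\{\tau b_nx\,\xi_0(u)\},
$$

$$
B_i(\tau)=\frac{E\big[\xi_1(u_i)\prod_{j}W_\tau(x_j,u_j)\big]}{E\big[\prod_{j}W_\tau(x_j,u_j)\big]} .
$$

The expectations are over the block, with the covariates held fixed. Call the covariates *good* if the configuration is sparse and $\max_j|x_j|\le\log n$.

**Lemma 9** *Fix an integer $J\ge k+1$, and let $D\in\mathcal D$ have $h$ vertices. There are nonrandom numbers $\lambda_{D,1},\ldots,\lambda_{D,J}$, bounded by a constant, such that for good covariates and small $\tau>0$,*

$$
\sum_{b=1}^J\lambda_{D,b}B_i(b\tau)=\frac{\tau^{h+1}b_n}{\|D\|}\sum_jx_jD(u_j,u_i)+O(\tau^{J+1}).
$$

*The constants may depend on $J$, but not on $n$, $D$, $i$ or the covariates.*

**Proof** Different clusters involve disjoint independent variables. All factors outside the cluster of $i$ therefore cancel from $B_i$, and at most $k$ factors remain. For complex $|\tau|\le1$ each satisfies $|W_\tau-1|\le C|\tau|$. Hence the reduced ratio is analytic and bounded on a disc of constant radius, and its denominator is $1+O(\tau)$.

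Expand its numerator in powers of $\tau$. Consider a monomial containing $n_a$ factors $F_a$ for each vertex $a$, and $n_*$ factors $\xi_0$. Changing the sign of one pair from Lemma 6 shows that its expectation is zero unless all of the following are even:

$$
n_a+n_b\ \text{ for each edge }(a,b),\qquad n_{a_1}+1,\qquad n_{a_0}+n_* .
$$

Since the diagram is connected, all $n_a$ and $n_*$ must be odd. The lowest possible order is thus $h+1$, where each of these numbers equals one. At that order the factors $F_a$ come from distinct observations, while $\xi_0$ may come from any observation. By independence and property 1 of Lemma 6, the coefficient of $\tau^{h+1}$ in $B_i$ is

$$
2^{-e(D)}\,b_n\|D\|^{-1}\sum_jx_jD(u_j,u_i),
$$

where $e(D)$ is the number of links. The sums extend from the cluster to the whole sample because links vanish between clusters.

Finally, use Richardson extrapolation. Solve the Vandermonde system

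$$
\sum_{b=1}^J\lambda_{D,b}\,b^j=2^{e(D)}1\{j=h+1\},\qquad 1\le j\le J,
$$

and bound the Taylor remainder by Cauchy's estimates. ■

### A.3 Proof of Theorem 2

The bound $c(nM)^{-1/2}$ follows from the usual two-point comparison in the Gaussian linear submodel with $g^{(m)}=0$, $\pi^{(m)}=0$ and $f^{(m)}=1$. For the other bound it suffices to take $p=1$, since further coordinates of $x$ can be independent standard normal variables with coefficient zero.

*Parameters.* Put

$$
\tau=n^{-\gamma/(k+3)},\qquad \delta=n^{-\gamma}K^{-r}\eta^s,
$$

and fix $J\ge k+1$ so large that $n^{A+1}\tau^J\to0$. Choose a finite list of real numbers $\mu_l$ with

$$
\sum_l\mu_l=1,\qquad \sum_l\mu_l^{\,j}=0\quad\text{for odd }j\text{ with }3\le j\le J. \tag{8}
$$

To obtain one, start from the list $(1)$. For each such $j$ in turn, replace the list by $2^j$ copies of itself and one copy multiplied by $-2$. This multiplies the power sum of odd order $i$ by $2^j-2^i$. Rescale at the end.

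*The priors.* For each triple $(D,b,l)$ with $D\in\mathcal D$ and $1\le b\le J$, take an independent block of type $D$. Let $\Omega$ be the collection of these blocks and $P$ its law. The number of blocks is $\lesssim1$. Given $\Omega$, let $(x,z)$ have density

$$
Z(\Omega)^{-1}\varphi(x)\prod_{D,b,l}W_{b\tau}^{D,b,l}(x,Kz),
$$

where $\varphi$ is the standard normal density and $Z(\Omega)$ is the normalizing constant. Then $x\mid z\sim N(\pi(z),1)$, with

$$
\pi(z)=\tau b_n\sum_{D,b,l}b\,\xi_0^{D,b,l}(Kz).
$$

Each summand depends on a single $z_S$, and the components of $\pi$ have $C^t$ norm $\lesssim\tau$. The density $f$ of $z$ is proportional to $e^{\pi^2/2}$ times $\lesssim1$ factors of the form $1+O(\tau)$. Thus $Z(\Omega)\asymp1$ and $\|f-1\|_\infty\lesssim\tau$.

With $h(D)$ the number of vertices of $D$, define

$$
g(z)=-\sum_Dw_D\sum_{b,l}\lambda_{D,b}\,\mu_l\,\xi_1^{D,b,l}(Kz),\qquad
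w_D=\frac{\delta\|D\|}{b_n\tau^{h(D)+1}} .
$$

Lemma 7 gives $\sum_Dw_D\lesssim\tau^2K^{-\kappa}$. The components of $g$ therefore have $C^\kappa$ norm $\lesssim\tau^2$, and in particular $\|g\|_\infty\le\tau$.

Draw $\Omega$ independently for each data set from the probability measure proportional to $Z(\Omega)^nP(d\Omega)$. Under the hypotheses $H_+$ and $H_-$, generate the covariates as above and set

$$
y=\pm\{\delta x+g(z)\}+\varepsilon,
$$

with independent standard normal errors. Every realization lies in the submodel of the theorem, with $\beta=\pm\delta$. The covariates have the same marginal law under both hypotheses.

*The posterior.* The factor $Z(\Omega)^n$ cancels the normalizing constants in the likelihood of the covariates. Given the covariates of one data set, the law of $\Omega$ is therefore proportional to

$$
\prod_{D,b,l}\ \prod_{j=1}^nW_{b\tau}^{D,b,l}(x_j,u_j)\,P(d\Omega).
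$$

Under this law the blocks are independent, and blocks that differ only in $l$ are identically distributed. The values of $g$ on different clusters are independent. The mean of $\xi_1^{D,b,l}(u_i)$ is the quantity $B_i(b\tau)$ for the diagram $D$.

Write $\delta x_i+g(z_i)=\Delta_i+U_i$, where $\Delta_i$ is its conditional mean given the covariates. For good covariates, Lemmas 7 and 9 and (8) give

$$
\Delta_i=\delta x_i(1-\alpha_i^2)+O(\tau^J). \tag{9}
$$

Cumulants add over independent blocks. By (8), every joint conditional cumulant of the $U_i$ of odd order between $3$ and $J$ is zero, and the $U_i$ are centred. Every partition of a set of odd size has a part of odd size. Hence all joint conditional moments of odd order at most $J$ vanish.

*Comparison of the hypotheses.* On one cluster, let $\varphi$ denote the standard normal density in the corresponding dimension, which is at most $k$. The densities of $U+\varepsilon$ and $-U+\varepsilon$ differ by $E\{\varphi(\cdot-U)-\varphi(\cdot+U)\}$. Expand in $U$ to order $J$. The even terms cancel and the odd terms have mean zero. The derivatives of $\varphi$ are integrable and $|U_i|\le2\tau$, so the remainder has $L^1$ norm at most $C\tau^{J+1}$.

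Now stack all data sets. The total variation distance between $N(\Delta,I)$ and $N(-\Delta,I)$ is at most $\|\Delta\|$, and adding an independent vector does not increase it. There are at most $nM$ independent clusters. On the event $\mathcal G$ that all data sets have good covariates, the conditional laws of the responses under $H_+$ and $H_-$ thus have total variation distance at most

$$
\|\Delta\|+CnM\tau^{J+1}.
$$

Given $\Omega$, the $z_i$ are i.i.d. with density at most $2$, so Lemma 8 applies. With the normal tail bound and the choice of $k$, it gives $\Pr(\mathcal G)\to1$. With (9), it gives

$$
E\big(\|\Delta\|^21_{\mathcal G}\big)\lesssim M\delta^2n^2K^{-q}\eta^q+nM\tau^{2J}
\le n^{-2\gamma}\frac M{M_2}\eta^{2s+q}+nM\tau^{2J}.
$$

Since $\eta\le\eta_0$, we have $(M/M_2)\eta^{2s+q}\le1$, and both terms are polynomially small. The two laws $P_+,P_-$ of the complete data therefore satisfy $\mathrm{TV}(P_+,P_-)\to0$, uniformly in $M\le n^A$.

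For any estimator,

$$
E_+|\widetilde\beta-\delta|+E_-|\widetilde\beta+\delta|\ge2\delta\{1-\mathrm{TV}(P_+,P_-)\}.
$$

Consequently

$$
\mathcal R(n,M)\ge\delta/2\ge c\,n^{-\gamma(1+r/d)}\,n^{-r/d}\eta_0^s .
$$

Since $\gamma$ can be arbitrarily small, the theorem follows. ■

### A.4 Proof of Proposition 4

Let $P_m$ be the orthogonal projection onto $V_L$ in $L^2(f^{(m)})$, with kernel $P_m(z,z')$. For scalar functions $a,b$ of an observation, put

$$
T_m(a,b)=\frac1n\sum_ia_ib_i-\frac1{n(n-1)}\sum_{i\ne j}a_iP_m(z_i,z_j)b_j .
$$

Its mean is

$$
E\operatorname{cov}(a,b\mid z)+\big\langle(I-P_m)E(a\mid z),\,(I-P_m)E(b\mid z)\big\rangle .
$$

Suppose that $E(a^2\mid z)$, $E(b^2\mid z)$ and $E(a^2b^2)$ are bounded. Then the Hoeffding decomposition gives $\operatorname{var}T_m\le C(n^{-1}+L^dn^{-2})$, because $P_m$ is a contraction and $EP_m(z_1,z_2)^2=\dim V_L$.

Let $\overline T$ be the average over $m$, applied entrywise. The matrix $\overline T(x,x^T)$ has mean at least $C_0^{-1}I$, and the vector $\overline T(x,y-x^T\beta)$ has mean $O(L^{-r})$. Their entries have variance at most $C\{(nM)^{-1}+L^d(n^2M)^{-1}\}$.

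Take $L=\lceil(n^2M)^{1/(2r+d)}\rceil$, and let $\widetilde\beta$ be the projection of $\overline T(x,x^T)^{-1}\overline T(x,y)$ onto the unit ball, or $0$ if the matrix is singular. Chebyshev's inequality controls the smallest eigenvalue, and the argument ends as in Lemma 5. ■
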